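\documentclass[11pt]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainresult}{Main Result}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}

\title{A Short Proof of the Guarantee for Restarted PDHG\\ based on Limiting Error Ratios and LP Sharpness}
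\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong and Freund bounded the iteration count of the restarted primal-dual hybrid gradient method (PDHG) on a linear program in terms of two condition measures, LP sharpness and the limiting error ratio. Their proof estimates three optimality residuals and then establishes a global error bound for them. We give a shorter proof that needs neither step. We tilt the primal and dual objectives in favor of the current iterate. By sharpness the nearest optimal solutions stay optimal, and the limiting error ratios bound their Lagrange multipliers. These multipliers form a single test point that certifies the required lower bound on the normalized duality gap. The argument recovers the theorem with its original constants, together with its variant for tuned step-sizes. It also shows that the norms of the optimal solutions can be dropped from the rate.
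\end{abstract}

\section{Introduction, Motivation, and Main Result}\label{sec:intro}

First-order methods can solve linear programs (LPs) that are too large for matrix factorizations. A leading example is PDHG \cite{CP} with the restart scheme of Applegate, Hinder, Lu, and Lubin \cite{AHLL}, abbreviated rPDHG. To solve
\begin{equation}\label{eq:LP}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0 ,
\end{equation}
where $A\in\R^{m\times n}$, it seeks a saddlepoint $z=(x,y)$ of $L(x,y):=c^\top x+b^\top y-x^\top A^\top y$ on $\calZ:=\R^n_+\times\R^m$. A step with step-sizes $\tau,\sigma>0$ is
\begin{equation}\label{eq:step}
x^+:=P_{\R^n_+}\big(x-\tau(c-A^\top y)\big),\qquad y^+:=y+\sigma\big(b-A(2x^+-x)\big).
\end{equation}
Restarts are triggered by the \emph{normalized duality gap} of \cite{AHLL}, defined for $r>0$ by
\begin{equation}\label{eq:rho}
\rho(r;z):=\frac1r\max\big\{G(z,\hat z):\hat z\in\calZ,\ \|\hat z-z\|_M\le r\big\},
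\qquad G(z,\hat z):=L(x,\hat y)-L(\hat x,y).
\end{equation}
The matrix $M$ is given in Section \ref{sec:pdhg}. We call $\hat z$ a \emph{test point}.

The linear rate proved in \cite{AHLL} depends on a global Hoffman constant. The main theorem of Xiong and Freund \cite[Theorem 3.1]{XF} replaces this constant by geometric quantities. These are the primal and dual LP sharpness $\mu_p,\mu_d$, the limiting error ratios $\theta_p^\star,\theta_d^\star$, and the relative norms of the optimal solutions, together with the condition number $\kappa$ of $A$. This paper gives a simpler proof of that theorem.

\subsection{Motivating issues}

The difficulty is to bound the distance to the optima by a multiple of $\rho$. In \cite{XF} this takes four lemmas. Lemma 2.1 there bounds the primal infeasibility, the dual infeasibility, and the duality gap by $\rho$, using a different test point for each. Lemma 3.10 is a global error bound in these three residuals. Its proof projects the iterate onto the affine constraints, the feasible sets, and the optimal sets, and tracks the duality gap along the way, which couples the primal and dual estimates. The coefficients so obtained involve error ratios at the iterate, and a scaling argument along rays (Lemma 3.9) is needed to replace them by their limits. Finally, Lemma 3.4 assembles the pieces.

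However, $\rho$ is a maximum, so one good test point suffices to bound it from below. We show that LP duality supplies such a point.

\subsection{The guarantee from a single test point}

\begin{mainresult}[Informal version of Theorem \ref{thm:main} and Corollary \ref{cor:XF}]
Under the hypotheses of \cite[Theorem 3.1]{XF}, rPDHG reduces the normalized duality gap by a factor $e$ within every
\[
O\left(\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)(\theta_p^\star+\theta_d^\star)\right)
\]
steps. The iteration bound of that theorem follows with its stated constants.
\end{mainresult}

The idea is as follows. Let $x^\star$ be the optimal solution nearest to $x$, let $\nu$ be the unit vector pointing from $x^\star$ to $x$, and let $\gamma:=\mu_p\|c\|$. By sharpness, $x^\star$ is still optimal for the tilted objective $c-\gamma\nu$. Any optimal multiplier $\hat y$ of the tilted LP satisfies
\[
L(x,\hat y)\ \ge\ c^\top x^\star+\gamma\|x-x^\star\| ,
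\]
whether or not $Ax=b$, and $\theta_p^\star$ bounds the size of the smallest such multiplier. The same construction for the dual gives $\hat x$. Thus the iterate is never made feasible, no residual appears, and one lemma handles the primal and the dual separately.

\subsection{Related works}

The theorem and its two condition measures are due to Xiong and Freund \cite{XF}. The count of restarts, and the shrinking of a test point toward the iterate, follow \cite{AHLL,XF}. Lemma \ref{lem:pdhg} is standard \cite{HY,CP,AHLL}.

Both ingredients of the tilting lemma (Lemma \ref{lem:tilt}) have classical roots. The persistence of LP solutions under perturbations of the objective goes back to Mangasarian and Meyer \cite{MM}, and is part of the theory of weak sharp minima \cite{BF}. Xiong and Freund themselves characterize $\mu_p$ by such perturbations, tilting in the same direction \cite[Theorem 5.1]{XF}, but do not use this in their complexity proof. The correspondence between error bounds and bounded multipliers is also well known \cite{LP,ZN,PVZ}. Our contribution is to use the multipliers of the tilted problems as the test point in \eqref{eq:rho}.

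Other analyses of rPDHG prove different bounds under extra hypotheses, such as total unimodularity \cite{Hinder}, a Slater condition \cite{XFlevel}, or unique optima \cite{Xiong}. For a unique optimum, \cite{XFrel} bounds $\theta_p^\star$ from above using $\mu_p$ and the norms of the dual optima, and substitutes this into the theorem of \cite{XF}. Inequality \eqref{eq:norms} below goes in the opposite direction. We know of no earlier proof of \cite[Theorem 3.1]{XF} other than the original.

\subsection{Notation}

Norms, distances $\dist(\cdot,\cdot)$, and projections $P$ are Euclidean, and $\|z\|_M:=\sqrt{z^\top Mz}$. The linear subspace parallel to an affine subspace $V$ is $\vec V$. The extreme positive singular values of $A$ are $\lambda_{\max}$ and $\lambda_{\min}$, and $\kappa:=\lambda_{\max}/\lambda_{\min}$. The slack of $z=(x,y)$ is always $s:=c-A^\top y$. The letter $e$ denotes Euler's number.

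\subsection{Organization}

Section \ref{sec:prelim} gives the definitions, and Section \ref{sec:main} states and proves the guarantee. Appendix \ref{app:pdhg} proves the standard lemma on PDHG, and Appendix \ref{app:sign} deals with a sign convention. The proofs rely only on LP duality and on the existence of Lagrange multipliers for convex quadratic programs with linear constraints.

\section{Preliminaries on LP and PDHG}\label{sec:prelim}

\subsection{The symmetric formulation and the two condition measures}

We make the same assumptions as \cite[Theorem 3.1]{XF}.

\begin{assumption}\label{ass}
Problem \eqref{eq:LP} has an optimal solution, both it and its dual have non-optimal feasible solutions, and $Ac=0$.
\end{assumption}

Let $q\in\Img(A^\top)$ be the least-norm solution of $Ax=b$, and put $V_p:=q+\Null(A)$ and $V_d:=c+\Img(A^\top)$. Then $\|q\|=\dist(0,V_p)$ and $\|c\|=\dist(0,V_d)$, and both are positive. Since $c\perp\Img(A^\top)$, every $y$ satisfies
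\begin{equation}\label{eq:slack}
b^\top y=-q^\top s\qquad\text{and}\qquad\|A^\top y\|=\|c-s\|\le\|s\| .
\end{equation}
Hence, as in \cite{TY,XF}, the primal and the dual are both of the form
\begin{equation}\label{eq:generic}
\min_u\ g^\top u\quad\text{s.t.}\quad u\in\calF:=V\cap\R^n_+ ,\qquad\text{with } g\in\vec V ,
\end{equation}
where $(u,g,V)$ is $(x,c,V_p)$ or $(s,q,V_d)$. We write $\calU^\star$ for the optimal set of \eqref{eq:generic}, and $\calX^\star$ and $\calS^\star$ for its two instances. The set of saddlepoints is $\calZ^\star=\{z:x\in\calX^\star,\ s\in\calS^\star\}$, and the error of $z$ is
\[
\calE(z):=\max\{\dist(x,\calX^\star),\dist(s,\calS^\star)\}.
\]

The \emph{error ratio} is $\theta(u):=\dist(u,\calF)/\dist(u,\R^n_+)$ for $u\in V\setminus\calF$, and $\theta(u):=1$ for $u\in\calF$. For any $u^\star\in\calU^\star$, the \emph{limiting error ratio} and the \emph{LP sharpness} of \eqref{eq:generic} are
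\begin{equation}\label{eq:measures}
\theta^\star:=\lim_{t\downarrow0}\ \sup_{u\in V,\ \dist(u,\calU^\star)\le t}\theta(u),
\qquad
\mu:=\inf_{v\in\calF\setminus\calU^\star}\frac{g^\top(v-u^\star)/\|g\|}{\dist(v,\calU^\star)} .
\end{equation}
The last numerator is the distance from $v$ to $\{u\in V:g^\top u=g^\top u^\star\}$, so these are the definitions of \cite{XF}. Subscripts $p$ and $d$ mark the primal and dual values. Clearly $\theta^\star\ge1$ and $\mu\le1$. The bounds below are never vacuous, because $\theta^\star<\infty$ and $\mu>0$ for every LP \cite{Hoffman}.

\subsection{PDHG without restarts}\label{sec:pdhg}

All step-sizes in this paper satisfy $\tau\sigma\lambda_{\max}^2=1/4$. Therefore
\begin{equation}\label{eq:M}
M:=\begin{pmatrix}\frac1\tau I&A^\top\\ A&\frac1\sigma I\end{pmatrix}
\quad\text{satisfies}\quad
\frac12\Big(\frac{\|x\|^2}\tau+\frac{\|y\|^2}\sigma\Big)\le\|z\|_M^2\le\frac32\Big(\frac{\|x\|^2}\tau+\frac{\|y\|^2}\sigma\Big).
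\end{equation}
In \cite{XF} the off-diagonal blocks of $M$ are printed with minus signs. The plus signs, which appear in \cite{XFlevel}, are the ones that make \eqref{eq:step} nonexpansive. Appendix \ref{app:sign} shows that the bounds of \cite{XF} hold under either convention.

\begin{lemma}\label{lem:pdhg}
Let $z^1,z^2,\dots$ be the iterates of \eqref{eq:step} from $z^0\in\calZ$. Put $\bar z^k:=\frac1k\sum_{i=1}^kz^i$ and $r:=\|\bar z^k-z^0\|_M$, and let $z^\star\in\calZ^\star$. Then:
\begin{enumerate}
\item $\|\bar z^k-z^\star\|_M\le\|z^0-z^\star\|_M$;
\item if $r>0$, then $\rho(r;\bar z^k)\le4\|z^0-z^\star\|_M/k$;
\item if $r=0$, then $\bar z^k\in\calZ^\star$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:pdhg}. By item 3, radius zero occurs only at saddlepoints, where we set $\rho:=0$.

\section{Computational Guarantees for rPDHG}\label{sec:main}

The algorithm analyzed in \cite[Theorem 3.1]{XF} produces restart points $z_0,z_1,\dots$ as follows. It starts at $z_0:=0$ and obtains $z_1$ by one step \eqref{eq:step}. For $\ell\ge1$ it runs \eqref{eq:step} from $z_\ell$, and $z_{\ell+1}$ is the first average $\bar z^k$ for which
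\begin{equation}\label{eq:restart}
\rho(\|\bar z^k-z_\ell\|_M;\bar z^k)\le\rho_\ell/e,
\qquad\text{where}\quad\rho_\ell:=\rho(\|z_\ell-z_{\ell-1}\|_M;z_\ell).
\end{equation}
Let $T$ count the steps taken until a restart point satisfies $\calE(z_\ell)\le\eps$. Throughout, $0<\eps\le\calE(0)$, since otherwise no step is needed.

\subsection{Statement of the guarantees}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $0<\gamma_p\le\mu_p\|c\|$ and $0<\gamma_d\le\mu_d\|q\|$. Run rPDHG with
\begin{equation}\label{eq:stepsizes}
\tau=\frac{\gamma_d}{2\kappa\gamma_p},\qquad\sigma=\frac{\gamma_p}{2\gamma_d\lambda_{\max}\lambda_{\min}} .
\end{equation}
Put $\Gamma:=\theta_p^\star(1+\|c\|/\gamma_p)+\theta_d^\star(1+\|q\|/\gamma_d)$ and $\xi:=\max\{\gamma_p/\gamma_d,\gamma_d/\gamma_p\}$. Then
\[
T\ \le\ 37e\,\kappa\Gamma\,\ln\Big(72e\,\kappa\Gamma\xi\,\frac{\calE(0)}\eps\Big)+1 .
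\]
\end{theorem}

The two guarantees of \cite{XF} correspond to two choices of $(\gamma_p,\gamma_d)$. The first is the main theorem of that paper.

\begin{corollary}[Theorems 3.1 and 3.2 of \cite{XF}]\label{cor:XF}
Under Assumption \ref{ass}, the bound
\[
T\le5e\,\calN\ln\big(\calN\calD\,\calE(0)/\eps\big)+1
\]
holds in each of the following cases.
\begin{enumerate}
\item The step-sizes are $\tau=\frac{\|q\|}{2\kappa\|c\|}$ and $\sigma=\frac{\|c\|}{2\|q\|\lambda_{\max}\lambda_{\min}}$, with $\calD:=32e\kappa\max\big\{\frac{\|c\|}{\|q\|},\frac{\|q\|}{\|c\|}\big\}$ and
\[
\calN:=8.5\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)\Big(\theta_p^\star+\theta_d^\star+\frac{\dist(0,\calX^\star)}{\|q\|}+\frac{\dist(c,\calS^\star)}{\|c\|}\Big).
\]
\item The step-sizes are $\tau=\frac{\mu_d\|q\|}{2\kappa\mu_p\|c\|}$ and $\sigma=\frac{\mu_p\|c\|}{2\mu_d\|q\|\lambda_{\max}\lambda_{\min}}$, with $\calD:=32e\kappa\max\big\{\frac{\mu_p\|c\|}{\mu_d\|q\|},\frac{\mu_d\|q\|}{\mu_p\|c\|}\big\}$ and
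\[
\calN:=16\kappa\Big(\frac{\theta_p^\star}{\mu_p}+\frac{\theta_d^\star}{\mu_d}+\frac{\dist(0,\calX^\star)}{\mu_d\|q\|}+\frac{\dist(c,\calS^\star)}{\mu_p\|c\|}\Big).
\]
\end{enumerate}
It remains true when the two distance terms are deleted from $\calN$.
\end{corollary}

\begin{proof}
In case 1 take $(\gamma_p,\gamma_d)=\mu_0(\|c\|,\|q\|)$ with $\mu_0:=\min\{\mu_p,\mu_d\}$. Then $\Gamma=(1+1/\mu_0)(\theta_p^\star+\theta_d^\star)$, and $1+1/\mu_0\le1/\mu_p+1/\mu_d$. In case 2 take $(\gamma_p,\gamma_d)=(\mu_p\|c\|,\mu_d\|q\|)$, so that $\Gamma\le2(\theta_p^\star/\mu_p+\theta_d^\star/\mu_d)$. In both cases \eqref{eq:stepsizes} gives the stated step-sizes, $\calD=32e\kappa\xi$, and $\calN\ge8\kappa\Gamma$ even without the distance terms. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{The test-point lemma and the proof of Theorem \ref{thm:main}}

Fix the data of Theorem \ref{thm:main} and define
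\[
\delta(z):=\frac{\dist(x,\calX^\star)}{\gamma_d}+\frac{\dist(s,\calS^\star)}{\gamma_p},
\qquad a:=\sqrt{3\kappa\gamma_p\gamma_d}\, .
\]
If $y\in\Img(A)$ then $\lambda_{\min}\|y\|\le\|A^\top y\|$, so \eqref{eq:M} and \eqref{eq:stepsizes} give
\begin{equation}\label{eq:norm}
\|(x,y)\|_M\le a\Big(\frac{\|x\|}{\gamma_d}+\frac{\|A^\top y\|}{\gamma_p}\Big)\qquad\text{for } y\in\Img(A).
\end{equation}
Given any $z$, project $x$ and $s$ to $x^\star\in\calX^\star$ and $s^\star\in\calS^\star$, and choose $y^\star\in y+\Img(A)$ with slack $s^\star$. By \eqref{eq:norm}, the saddlepoint $z^\star=(x^\star,y^\star)$ satisfies
\begin{equation}\label{eq:near}
\|z-z^\star\|_M\le a\,\delta(z).
\end{equation}
The condition measures enter only through the next lemma, which is proved in Section \ref{sec:test}.

\begin{lemma}[Test point]\label{lem:test}
For every $z\in\calZ$ there is $\hat z\in\calZ$ with
\[
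G(z,\hat z)\ge\gamma_p\gamma_d\,\delta(z)\qquad\text{and}\qquad\|\hat z\|_M\le a(\Gamma+1).
\]
Moreover, $\delta(0)\le\Gamma-2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $K:=36\kappa\Gamma$. We first show that
\begin{equation}\label{eq:sharp}
4a\,\delta(z_\ell)\le K\rho_\ell\qquad\text{for all }\ell\ge1 .
\end{equation}
Let $r:=\|z_\ell-z_{\ell-1}\|_M$. If $r=0$ both sides vanish, so let $r>0$. Take $z^\star$ from \eqref{eq:near} for $z=0$, and $\hat z$ from Lemma \ref{lem:test} for $z=z_\ell$. By item 1 of Lemma \ref{lem:pdhg}, all restart points lie within $M$-distance $\|z^\star\|_M\le a\delta(0)$ of $z^\star$. Hence
\[
\max\{r,\ \|\hat z-z_\ell\|_M\}\ \le\ a(\Gamma+1)+2a\delta(0)\ \le\ 3a\Gamma=:R .
\]
Thus $z_\ell+\frac rR(\hat z-z_\ell)$ is an admissible test point in \eqref{eq:rho}. Since $G(z_\ell,\cdot)$ is affine and vanishes at $z_\ell$,
\[
\rho_\ell\ \ge\ \frac{G(z_\ell,\hat z)}R\ \ge\ \frac{\gamma_p\gamma_d\,\delta(z_\ell)}{3a\Gamma}\ =\ \frac{a\,\delta(z_\ell)}{9\kappa\Gamma},
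\]
which is \eqref{eq:sharp}.

By item 2 of Lemma \ref{lem:pdhg}, \eqref{eq:near}, and \eqref{eq:sharp}, the left side of the test \eqref{eq:restart} is at most $4a\delta(z_\ell)/k\le K\rho_\ell/k$. So each restart comes within $\lceil eK\rceil$ steps. In the same way $\rho_1\le4a\delta(0)$. Since $\rho_\ell\le e^{1-\ell}\rho_1$, inequality \eqref{eq:sharp} gives $\delta(z_\ell)\le Ke^{1-\ell}\delta(0)$, and therefore $\calE(z_\ell)\le2K\xi e^{1-\ell}\calE(0)$. Consequently
\begin{equation}\label{eq:count}
T\ \le\ 1+\lceil eK\rceil\,\big\lceil\ln\big(2K\xi\,\calE(0)/\eps\big)\big\rceil ,
\end{equation}
which is at most the stated bound because $\kappa\Gamma\ge1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}\label{sec:test}

We prove one statement about the generic problem \eqref{eq:generic}, and then apply it to the primal and to the dual.

\begin{lemma}[Tilting]\label{lem:tilt}
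Let $u\in\R^n$ have projection $u^\star$ onto $\calU^\star$. Let $\nu$ be the unit vector along $u-u^\star$, or $\nu:=0$ if $u=u^\star$. For every $\gamma\in[0,\mu\|g\|]$ there is $w$ such that
\begin{equation}\label{eq:mult}
w\ge0,\qquad w^\top u^\star=0,\qquad w\in g-\gamma\nu+\vec V^\perp ,
\end{equation}
and $\|w\|\le\theta^\star(\|g\|+\gamma)$.
\end{lemma}

\begin{proof}
Put $h:=g-\gamma\nu$. If $v\in\calF$ has projection $v^\star$ onto $\calU^\star$, then $\nu^\top(v^\star-u^\star)\le0$ because $u^\star$ is the projection of $u$. By the definition of $\mu$,
\[
\gamma\nu^\top(v-u^\star)\le\gamma\|v-v^\star\|\le g^\top(v-u^\star).
\]
So $u^\star$ minimizes $h^\top v$ over $\calF$, and by LP duality \eqref{eq:mult} has a solution.

Let $w$ be the solution of least norm, and assume $w\ne0$, since otherwise we are done. In this least-norm problem, let $\eta\in\vec V$ be a Lagrange multiplier for the constraint $w\in h+\vec V^\perp$. Then $w$ minimizes $\frac12\|w\|^2+\eta^\top w$ subject only to $w\ge0$ and $w^\top u^\star=0$. That is, $w_i=\max\{-\eta_i,0\}$ where $u_i^\star=0$, and $w_i=0$ where $u_i^\star>0$. Hence, for small $t>0$, the point $u(t):=u^\star+t\eta\in V$ has negative part exactly $tw$. For every $v\in\calF$ we have $v-u(t)\in\vec V$, and so
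\[
\|h\|\,\|v-u(t)\|\ \ge\ h^\top(v-u(t))\ =\ w^\top(v-u(t))\ \ge\ t\|w\|^2\ =\ \|w\|\dist(u(t),\R^n_+).
\]
Minimizing over $v$ gives $\|w\|\le\theta(u(t))\|h\|$. Letting $t\downarrow0$ gives $\|w\|\le\theta^\star\|h\|\le\theta^\star(\|g\|+\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Apply Lemma \ref{lem:tilt} to the primal with $(u,\gamma)=(x,\gamma_p)$, obtaining $x^\star,\nu_p,w_p$. Apply it to the dual with $(u,\gamma)=(s,\gamma_d)$, obtaining $s^\star,\nu_d,w_d$. By \eqref{eq:mult} we can define $\hat z\in\calZ$ by
\[
\hat x:=w_d,\qquad c-A^\top\hat y=w_p+\gamma_p\nu_p,\qquad\hat y\in\Img(A).
\]
Let $f^\star=c^\top x^\star=-q^\top s^\star$ be the optimal value. Using $Ax^\star=b$, \eqref{eq:slack}, \eqref{eq:mult}, and $s-s^\star\in\vec V_d$, we get
\begin{align*}
L(x,\hat y)&=f^\star+(w_p+\gamma_p\nu_p)^\top(x-x^\star)=f^\star+w_p^\top x+\gamma_p\|x-x^\star\|,\\
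L(\hat x,y)&=(w_d-q)^\top s=f^\star+(w_d-q)^\top(s-s^\star)=f^\star-\gamma_d\|s-s^\star\| .
\end{align*}
Since $w_p^\top x\ge0$, subtraction gives $G(z,\hat z)\ge\gamma_p\gamma_d\,\delta(z)$. Also $\|A^\top\hat y\|\le\|w_p\|+\gamma_p$ by \eqref{eq:slack}, so \eqref{eq:norm} gives
\[
\|\hat z\|_M\le a\big(\|w_d\|/\gamma_d+\|w_p\|/\gamma_p+1\big)\le a(\Gamma+1).
\]

Finally, apply Lemma \ref{lem:tilt} to both problems with $\gamma=0$. Now $w_p$ is dual feasible and complementary to $x^\star$, so $w_p\in\calS^\star$. Likewise $w_d\in\calX^\star$. With \eqref{eq:slack}, this shows that
\begin{equation}\label{eq:norms}
\dist(c,\calS^\star)\le\theta_p^\star\|c\|\qquad\text{and}\qquad\dist(0,\calX^\star)\le\theta_d^\star\|q\| .
\end{equation}
Hence $\delta(0)\le\Gamma-\theta_p^\star-\theta_d^\star\le\Gamma-2$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:pdhg}}\label{app:pdhg}

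Let $\hat z\in\calZ$. The two updates in \eqref{eq:step} give
\[
(c-A^\top y)^\top(x^+-\hat x)\le\tfrac1\tau(x-x^+)^\top(x^+-\hat x),
\qquad Ax^+-b=A(x-x^+)+\tfrac1\sigma(y-y^+).
\]
Therefore
\begin{align*}
G(z^+,\hat z)&=(c-A^\top y^+)^\top(x^+-\hat x)+(Ax^+-b)^\top(y^+-\hat y)\\
&\le(z-z^+)^\top M(z^+-\hat z)\ \le\ \tfrac12\|z-\hat z\|_M^2-\tfrac12\|z^+-\hat z\|_M^2 .
\end{align*}
Since $G(z^+,z^\star)\ge0$, the distances $\|z^i-z^\star\|_M$ do not increase, and item 1 follows by convexity. Summing over $k$ steps, and using that $G(\cdot,\hat z)$ is affine, we obtain
\begin{equation}\label{eq:ergodic}
\begin{aligned}
2k\,G(\bar z^k,\hat z)&\le\|z^0-\hat z\|_M^2-\|z^k-\hat z\|_M^2\\
&\le2\|z^0-z^k\|_M\|z^0-\hat z\|_M\le4\|z^0-z^\star\|_M\|z^0-\hat z\|_M .
\end{aligned}
\end{equation}
If $\|\hat z-\bar z^k\|_M\le r$ then $\|z^0-\hat z\|_M\le2r$, which proves item 2. If $r=0$, apply the first line of \eqref{eq:ergodic} to $\bar z^k+t(\hat z-\bar z^k)$, divide by $t$, and let $t\downarrow0$. This gives $G(\bar z^k,\hat z)\le0$ for all $\hat z\in\calZ$, which is item 3. \qed

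\section{The Other Sign Convention}\label{app:sign}

Let $M'$ be $M$ with its off-diagonal blocks negated, and suppose that \eqref{eq:rho} and \eqref{eq:restart} use $M'$, as printed in \cite{XF}. We check that both bounds of Corollary \ref{cor:XF} still hold, with $\calN$ as displayed there.

The matrix $M'$ satisfies the inequalities in \eqref{eq:M}. So the two norms are within a factor $\sqrt3$ of each other, and \eqref{eq:norm}, \eqref{eq:near}, and Lemma \ref{lem:test} hold in both norms with the same points. Items 1 and 3 of Lemma \ref{lem:pdhg} do not involve $\rho$. By \eqref{eq:ergodic}, item 2 holds for the new $\rho$ and radius with $4\sqrt3$ in place of $4$.

In the proof of Theorem \ref{thm:main}, all restart points now lie within $M'$-distance $\sqrt3\,a\delta(0)$ of $z^\star$. Thus
\[
\|z_\ell-z_{\ell-1}\|_{M'}\le2\sqrt3\,a\delta(0),\qquad
\|\hat z-z_\ell\|_{M'}\le a\big(\Gamma+1+(1+\sqrt3)\delta(0)\big).
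\]
Put $\Gamma':=\Gamma+\delta(0)$. Since $\delta(0)\le\Gamma-2$, both quantities are at most $R:=(1+\frac{\sqrt3}2)a\Gamma'$. Inequality \eqref{eq:sharp} becomes
\[
4\sqrt3\,a\,\delta(z_\ell)\le(18+12\sqrt3)\kappa\Gamma'\rho_\ell\le39\kappa\Gamma'\rho_\ell .
\]
The count \eqref{eq:count} then holds with $K=39\kappa\Gamma'$, and gives $T\le40e\kappa\Gamma'\ln(78e\kappa\Gamma'\xi\,\calE(0)/\eps)+1$. In both cases of Corollary \ref{cor:XF}, the distance terms contribute at least $8\kappa\delta(0)$ to $\calN$. Hence $\calN\ge8\kappa\Gamma'$, and the stated bounds follow.

\end{document}
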